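# Restless quantum neurons: clocks and computation in Hopfield networks with symmetric weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric weights are the reason a Hopfield network comes to rest. In the quantum neuron of Cao, Guerreschi and Aspuru-Guzik, $k$ repeat-until-success iterations replace the hard threshold by a random firing rule that is nearly, but not exactly, logistic. We ask whether a symmetric network of such neurons must still settle, and prove that it need not, for any $k$. With no self-couplings, random asynchronous updates and all angles in the monotone range, a symmetric network of $n$ neurons can follow any polynomial flow, or run any sequential circuit, for a time exponential in $n$. The transition is sharp. If the angles are confined to a window of half-width below $2^{-k-1}$, every network forgets its initial state in $O(\log n)$ sweeps, while any half-width above that value permits universal dynamics. The construction also works for every smooth sigmoid with positive derivative, including the one produced by Gaussian noise, with exactly one exception: the logistic rule of the Boltzmann machine.

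---

A network of threshold neurons with symmetric weights, updated one neuron at a time, descends an energy function and stops [1]. If the threshold is softened to a logistic firing probability, the network instead relaxes to a Gibbs state, in which no cycle is traversed more often in one direction than in the other [2]. These facts underlie the use of symmetric networks as associative memories.

The exact shape of the sigmoid is usually treated as a detail, and there are theorems to support this. Analog symmetric networks have a Lyapunov function for every increasing activation [3], and so do the mean-field dynamics of potential games with general noise [4]. It is known that non-logistic noise breaks detailed balance [5] and can change which resting state is favoured [6]. Sustained collective motion, however, has been obtained by other means: asymmetric or delayed couplings [7–10], or a coherent Hamiltonian drive [11]. The known simulations of computations by symmetric networks without an external clock are restricted to computations that terminate [12].

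The quantum neuron of Cao, Guerreschi and Aspuru-Guzik [13] turns this detail into a concrete question. Those authors simulate a noiseless Hopfield network by letting the number $k$ of repeat-until-success (RUS) iterations grow with the network. The cost of an update is exponential in $k$, so one would like to keep $k$ fixed. The neuron then fires at random, according to a rule dictated by the circuit. Does a symmetric network of these neurons still have to settle?

Here we show that it does not. The deviation from the logistic rule can be concentrated into a one-way amplifier built from symmetric weights. With this amplifier, symmetric networks acquire the dynamical universality known for asymmetric ones [14]. We also show that the logistic rule is the only smooth sigmoid that escapes this conclusion. We know of no earlier proof of even a sustained oscillation for identical monotone binary neurons with symmetric weights and random asynchronous updates.

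**The network and its activation function**

A *symmetric network* has states $z\in\{\pm1\}^n$, weights $w_{ij}=w_{ji}$ with $w_{ii}=0$, and input signals $\theta_i=b_i+\sum_jw_{ij}z_j$. In one update, a uniformly random neuron $i$ is set to $\pm1$ with probability $(1\pm g(\theta_i))/2$. A *sweep* is $n$ updates. The network has *range* $\Theta\le\infty$ if
$$|b_i|+\sum_j|w_{ij}|<\Theta\qquad\text{for every } i .$$
Throughout, the activation $g:(-\Theta,\Theta)\to(-1,1)$ is smooth and $g'>0$. We call it *logistic* if $g(\theta)=\tanh(\lambda(\theta-\theta_0))$.

In [13], an update prepares a fresh qubit in the state $R_y(2q^{\circ k}(\varphi))|0\rangle$, where $q^{\circ k}(\varphi)=\arctan\tan^{2^k}\varphi$. We absorb the scaling factor of [13] into the weights, so that $\varphi=\pi/4+\theta$. Older qubits act only as controls. The computational-basis statistics, averaged over RUS outcomes, are therefore those of the Markov chain above, whether or not the neurons are measured along the way. Since $\tan^2\varphi=(1+\sin2\theta)/(1-\sin2\theta)$, the activation is
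$$g_k(\theta)=\tanh\!\big(2^k\operatorname{artanh}\sin2\theta\big),\qquad|\theta|<\pi/4 . \tag{1}$$
Putting $y=\operatorname{artanh}\sin2\theta$ gives $g_k'=2^{k+1}\cosh y/\cosh^2(2^ky)$. Thus $g_k$ is increasing, with maximal slope $g_k'(0)=2^{k+1}$.

Call the pair $(g,\Theta)$ *admissible* if $g$ is not logistic and one of the following holds:

- (A) $\Theta=\infty$;
- (B) $g$ is real analytic and not a polynomial, $g(0)=0$, and $\Theta g'(0)>1$.

The function $g_k$ extends to a nonconstant periodic analytic function on $\mathbb R$, so it is neither logistic nor polynomial on any interval. Hence $(g_k,\Theta)$ is admissible whenever $2^{-k-1}<\Theta\le\pi/4$. This includes the window $\Theta=0.7$ used in [13], for every $k\ge0$.

**A one-way element**

Take two equally large populations of neurons. Match them in pairs, and join each pair by a weight $w$. Let the two sides feel additional fields $h_1,h_2$, and write
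$$g_\pm(h)=\tfrac12\big[g(h+w)\pm g(h-w)\big].$$
For $z=\pm1$ we have $g(h+wz)=g_+(h)+z\,g_-(h)$. The drift of the population means therefore closes exactly:
$$\dot m_1=-m_1+g_+(h_1)+m_2\,g_-(h_1),\qquad \dot m_2=-m_2+g_+(h_2)+m_1\,g_-(h_2). \tag{2}$$
As $|g_-|<1$, there is a unique rest point $(m_1^*,m_2^*)\in(-1,1)^2$. The sensitivities of the two drifts to their fields are
$$G_1=g_+'(h_1)+m_2^*g_-'(h_1)>0,\qquad G_2=g_+'(h_2)+m_1^*g_-'(h_2)>0 .$$

Now add a uniform symmetric coupling of total strength $J=-g_-(h_1)/G_1$ between the two sides, adjusting the biases to keep the rest point. To first order, this cancels the influence of side 2 on side 1. The remaining influence of side 1 on side 2 is
$$\kappa=G_2\left(\frac{g_-(h_2)}{G_2}-\frac{g_-(h_1)}{G_1}\right). \tag{3}$$
If $\kappa\ne0$, signals pass in one direction only. Cancelling one direction by balancing two paths is the standard way to build an isolator [15]. Here the shape of $g$ supplies the imbalance.

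**Lemma 1.** *If $g$ is neither affine nor logistic on an open interval $I$, there are $h_1,h_2\in I$ such that $\kappa\neq0$ for all sufficiently small $w\ne0$.*

The proof is in Appendix A. For example, when $k=0$ one finds $G_1/g_-(h_1)=2\cot2w-2m_2^*\tan2h_1$, and it suffices to take $h_2=0$ with $h_1$ and $w$ small and nonzero.

**Clocks**

A *clock* consists of three disjoint nonempty sets of states $S_0,S_1,S_2$, indexed modulo 3. It *ticks* when the network, having last visited $S_j$, enters one of the other two sets. The tick is *forward* if that set is $S_{j+1}$ and *backward* otherwise. The *error* of the clock is the largest probability, over starting states in the three sets, that the next tick is backward.

**Theorem 1.**

1. *If $g$ is logistic, every clock in every symmetric network has error at least $1/2$.*
2. *If $(g,\Theta)$ is admissible, there are $c,t_0>0$ such that, for all large $n$, some symmetric network of $n$ neurons and range $\Theta$ has a clock with the following property. From every state in its three sets, the next tick is forward and occurs within $t_0$ sweeps, with probability at least $1-e^{-cn}$.*
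3. *If $g=g_k$ and $\Theta<2^{-k-1}$, then in every network of range $\Theta$, the distributions reached after $t$ sweeps from any two initial states are within total variation distance $n\,e^{-(1-2^{k+1}\Theta)t}$.*

Parts 1 and 3 are standard arguments, included to show that part 2 is sharp. For sigmoids on the whole line, parts 1 and 2 form a dichotomy: the best clock is either no better than a coin toss or exponentially reliable. For quantum neurons, parts 2 and 3 show that, apart from the critical value itself, any range that can retain one bit can also keep time. The proof is in Appendix E.

**Flows and circuits**

The clock is a special case of our main result. Vector norms are maximum norms unless marked otherwise.

**Theorem 2.** *Let $(g,\Theta)$ be admissible, $D\ge1$ and $0<\eta<1$. Let $F:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $D$, with coefficients bounded by $M\ge1$. There are numbers*
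$$\tau\le Q\le(2dM/\eta)^{C},\qquad C=C(g,\Theta,D),$$
*such that for every $n\ge Q$ there is a symmetric network of $n$ neurons and range $\Theta$, an affine read-out $u:\{\pm1\}^n\to\mathbb R^d$, and a set of states $\Omega$, with the following properties.*

*(a) Every point of $[-2,2]^d$ is within $\eta$ of $u(z)$ for some $z\in\Omega$.*

*(b) Start at any $z(0)\in\Omega$ with $u(z(0))\in(-2,2)^d$, and let $z(s)$ be the state after $\lfloor n\tau s\rfloor$ updates. For any $T\ge1$, except with probability $Te^{-n/Q}$, there is a Lipschitz curve $v$ with $v(0)=u(z(0))$ such that*
$$|u(z(s))-v(s)|\le\eta,\qquad |v'(s)-F(v(s))|\le\eta\ \text{ a.e.},$$
*until time $T$ or until $v$ leaves $[-2,2]^d$. During this period, $z(s)\in\Omega$ for all $s\geq\eta$.*

Any behaviour of a flow that survives small perturbations of its velocity is thus reproduced for an exponentially long time. By the Weierstrass theorem this extends to continuous vector fields, with constants depending on the field.

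The idea of the proof is as follows. A large population can drive a much smaller one with negligible reaction, so a layer of small populations can evaluate $F$. The difficulty is to feed the answer back, because symmetry forces a small population to act weakly on a large one. We bridge this gap with a chain of one-way elements, each tuned close to instability so that it has a large gain. Appendices B–D give the details.

Since the overhead is polynomial, symmetric networks can also run programs that never halt.

**Theorem 3.** *Let $(g,\Theta)$ be admissible. Let $\Phi$ be a map from bit strings to bit strings of the same length, computed by a circuit with $N$ inputs and two-input gates in total. For $T\ge1$ and $0<\nu<1/2$, there is a symmetric network of range $\Theta$ with*
$$\operatorname{poly}(N)\,\log(T/\nu)$$
*neurons that does the following with probability at least $1-\nu$. Started in a state encoding any string $x$, it displays $x,\Phi(x),\dots,\Phi^{\circ T}(x)$ in turn, using $\operatorname{poly}(N)$ sweeps per step. The bits and the timing signal are the signs of affine read-outs.*

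The network receives no external clock or input. The proof is in Appendix F.

**Discussion**

We close with the scope of these results.

1. ***Other quantum neurons.*** A circuit that calls the input rotation a bounded number of times, or repeats such a trial afresh until success, fires with a probability that is rational in $e^{i\varphi}$. A nonconstant probability of this kind is periodic and analytic, so it is neither logistic nor polynomial on any interval. If the activation is increasing, centred and steep enough for (B), our theorems apply. Redesigning the circuit within this class cannot remove the effect.

2. ***Strong synapses.*** Our networks have at most one weight of order one per neuron. Without these weights, the population equations would have the Lyapunov function of [3]. We impose only the condition for which the scaling factor in [13] was introduced, namely that every angle stays in the monotone window. The more conservative explicit factor in the appendix of [13] makes all weights $O(1/n)$, and that case is not covered. Nor is there a conflict with the simulation theorem of [13], where $k$ grows with the network.

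3. ***What is claimed.*** The weights are designed rather than Hebbian, and the exponent $C$ is large. The motion is metastable, as stored patterns are at finite $k$, and we do not show that it attracts every initial state. No quantum speedup is involved, since classical threshold neurons with Gaussian noise fall under (A).

Within this scope, weight symmetry alone places no restriction on the collective dynamics of noisy neurons. The equilibrium picture also requires the noise to be exactly logistic.

**References**

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] P. Peretto, Biol. Cybern. **50**, 51 (1984); D. H. Ackley, G. E. Hinton and T. J. Sejnowski, Cogn. Sci. **9**, 147 (1985).

[3] M. A. Cohen and S. Grossberg, IEEE Trans. Syst. Man Cybern. **13**, 815 (1983); J. J. Hopfield, Proc. Natl. Acad. Sci. USA **81**, 3088 (1984).

[4] J. Hofbauer and W. H. Sandholm, Econometrica **70**, 2265 (2002).

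[5] A. C. C. Coolen, *Statistical mechanics of recurrent neural networks I. Statics*, arXiv:cond-mat/0006010.

[6] L. E. Blume, Games Econ. Behav. **44**, 251 (2003).

[7] H. Sompolinsky and I. Kanter, Phys. Rev. Lett. **57**, 2861 (1986).

[8] F. Collet, M. Formentin and D. Tovazzi, Phys. Rev. E **94**, 042139 (2016).

[9] A. Kumar, A. Khina, F. Mallmann-Trenn and E. Natale, arXiv:2605.24611.

[10] H. Zhang *et al.*, arXiv:2607.15215.

[11] P. Rotondo, M. Marcuzzi, J. P. Garrahan, I. Lesanovsky and M. Müller, J. Phys. A **51**, 115301 (2018).

[12] J. Šíma and P. Orponen, Neural Comput. **15**, 2727 (2003).

[13] Y. Cao, G. G. Guerreschi and A. Aspuru-Guzik, arXiv:1711.11240.

[14] K. Funahashi and Y. Nakamura, Neural Netw. **6**, 801 (1993).

[15] A. Metelmann and A. A. Clerk, Phys. Rev. X **5**, 021025 (2015).

[16] A. Pinkus, Acta Numer. **8**, 143 (1999).

[17] T. G. Kurtz, J. Appl. Probab. **7**, 49 (1970).

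[18] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. (AMS, 2017).

[19] M. S. Branicky, Theor. Comput. Sci. **138**, 67 (1995).

## SUPPLEMENTARY INFORMATION

### A. Reciprocity singles out the logistic rule

We prove Lemma 1. Put $P=g''/g'$, so that $g'''/g'=P'+P^2$. In this appendix only, a subscript $i$ on $g$, $P$ or their derivatives means evaluation at $h_i$. As $w\to0$,
$$m_2^*=g_2+wg_1g_2'+O(w^2),\qquad g_-(h_1)=wg_1'+\tfrac16w^3g_1'''+O(w^5),$$
$$G_1=g_1'+wm_2^*g_1''+\tfrac12w^2g_1'''+O(w^3).$$
Hence
$$\frac{wG_1}{g_-(h_1)}=1+w\,g_2P_1+w^2\Big(g_1g_2'P_1+\tfrac13(P_1'+P_1^2)\Big)+O(w^3).$$
By (3), $\kappa=0$ exactly when this quantity is unchanged by exchanging the indices 1 and 2. If the conclusion of the lemma fails, both displayed coefficients are therefore symmetric for all $h_1,h_2\in I$.

The first coefficient gives $g_2P_1=g_1P_2$. Fixing $h_2$ with $g_2\ne0$ shows that $P=-cg$ for a constant $c$. Integration gives $g'=\lambda-cg^2/2$ for a constant $\lambda$. The second coefficient now equals
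$$c\big(\tfrac c2-\lambda\big)g_1^2+\tfrac12c^2g_1^2g_2^2-\tfrac13c\lambda .$$
Since $g^2$ is not constant, symmetry forces $c=0$ or $c=2\lambda$. In the first case $g$ is affine on $I$. In the second, $g'=\lambda(1-g^2)$, so $g$ is logistic on $I$. ∎

For an admissible pair we can now fix $h_1,h_2,w$ such that $\kappa>0$ and
$$\big|h_i-m_i^*/G_i-Jm_{3-i}^*\big|+1/G_i+|J|+|w|<\Theta\qquad(i=1,2). \tag{4}$$
The sign of $\kappa$ is arranged by exchanging the two sides if necessary. In case (A), $g$ is bounded and so not affine. We take $I=\mathbb R$, and (4) is automatic. In case (B), analyticity lets us take $I$ to be an arbitrarily small neighbourhood of 0. The left side of (4) tends to $1/g'(0)<\Theta$ as $(h_1,h_2,w)\to0$.

### B. Construction of the network

In Appendices B–D, the constants in $O(\cdot)$ and $\asymp$ depend only on $g,\Theta,D$. Choose $1\le L=O(Md^D)$ so large that $f=F/L$ has two properties: the absolute coefficients of each component sum to at most 1, and on $[-3,3]^d$ the map $f$ is 1-Lipschitz with $|f|\le1$. Set
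$$p=6D+3,\qquad \epsilon=(2dM/\eta)^{-C_0},\qquad \tau=L\epsilon^{-3},$$
where $C_0$ is a sufficiently large constant. The number $Q\le n$ will be a sufficiently high constant power of $1/\epsilon$.

*Evaluating $f$.* We use the finite-difference method of neural approximation theory [16]. In both admissible cases $g$ is not a polynomial. So for each $r\le D$ there is $t_r\in(-\Theta,\Theta)$ with $g^{(r)}(t_r)\ne0$, and
$$\sum_{j=0}^r(-1)^{r-j}\binom rj g(t_r+jx)=g^{(r)}(t_r)x^r+O(|x|^{r+1}).$$
By polarization, a monomial of degree $r$ is a bounded combination of $2^r$ powers $(\ell\cdot u)^r$ with $\|\ell\|_1\le D$. Substitute $x=\sigma\epsilon^6\ell\cdot u$, where $\sigma>0$ is a small constant. On $[-3,3]^d$ this gives
$$f_i(u)=\sum_{a=1}^Hc_{ia}\,g(\vartheta_a+\epsilon^6\ell_a\cdot u)+O(\epsilon^6),\qquad\sum_a|c_{ia}|=O(\epsilon^{-6D}). \tag{5}$$
Here $H=O(d^D)$, and each $\vartheta_a$ is one of the $t_r$. Our choice of $\sigma$ ensures that $|\vartheta_a|+2\|\ell_a\|_1$ is at most a constant smaller than $\Theta$. We may assume $2pd+H\le1/\epsilon$.

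*Populations.* Let $n_0=\lfloor\epsilon n\rfloor$ and $n_1=\lfloor\epsilon^{11}n_0\rfloor$, and put $\rho=n_1/n_0\asymp\epsilon^{11}$.

For each coordinate $i\le d$ and stage $l\le p$, take two populations of size $n_0$, matched in pairs with weight $w$. Write their means as $m_1^*+\alpha_{il}$ and $m_2^*+\beta_{il}$. For each $a\le H$, take a small population of size $n_1$, with mean $\mu_a$. Leftover neurons have zero weights and biases.

Define the working amplitudes by
$$B_p=\epsilon^6,\quad A_p=\frac{\epsilon^3B_p}{\kappa},\qquad B_l=\frac{A_{l+1}}{\epsilon G_1},\quad A_l=\frac{\epsilon^2B_l}{\kappa}\quad(l<p).$$
Then $A_l\asymp\epsilon^{9+p-l}$ for all $l$, and $B_l\asymp\epsilon^{7+p-l}$ for $l<p$. Put $\hat c_{ia}=\epsilon^2A_1c_{ia}/G_1$. Finally, let $\epsilon_l=\epsilon^2$ for $l<p$, and $\epsilon_p=0$.

*Fields.* Apart from the matching, the populations feel the following fields:
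$$\begin{aligned}
\text{side 1 of }(i,l):&\quad h_1+\tfrac{1-\epsilon^2}{G_1}\alpha_{il}+J\beta_{il}+e_{il},\\
\text{side 2 of }(i,l):&\quad h_2+J\alpha_{il}+\tfrac{1-\epsilon_l}{G_2}\beta_{il}+e'_{il},\\
\text{small population }a:&\quad \vartheta_a+\sum_i\ell_{ai}\beta_{ip}+\rho^{-1}\sum_i\hat c_{ia}\alpha_{i1},
\end{aligned}\tag{6}$$
where
$$e_{i1}=\sum_a\hat c_{ia}\mu_a,\qquad e_{il}=\epsilon^3\beta_{i,l-1}\quad(l>1),$$
$$e'_{ip}=\rho\sum_a\ell_{ai}\mu_a,\qquad e'_{il}=\epsilon^3\alpha_{i,l+1}\quad(l<p).$$

Let $W_{\mathcal P\mathcal P'}$ be the coefficient of the mean of population $\mathcal P'$ in the field of population $\mathcal P$. Give each neuron of $\mathcal P$ the weight $W_{\mathcal P\mathcal P'}/|\mathcal P'|$ from each other neuron of $\mathcal P'$, in addition to the matching. Constant terms go into the biases. Inspection of (6) shows that $|\mathcal P|W_{\mathcal P\mathcal P'}=|\mathcal P'|W_{\mathcal P'\mathcal P}$, so the weights are symmetric.

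*Range.* Since $d,H\le1/\epsilon$ and $p=6D+3$,
$$\sum_a|\hat c_{ia}|=O(\epsilon^{13}),\qquad\rho\sum_a|\ell_{ai}|=O(\epsilon^{10}),\qquad\rho^{-1}\sum_i|\hat c_{ia}|=O(\epsilon). \tag{7}$$
Together with (4) and the bound on $|\vartheta_a|+2\|\ell_a\|_1$, this shows that the network has range $\Theta$. All signals lie in a fixed compact subinterval of $(-\Theta,\Theta)$.

### C. Analysis of the population equations

Let $m$ be the vector of all population means. Let $V(m)$ be the vector field given by (2) for the matched populations and by $-\mu_a+g(\text{field})$ for the small ones, with the fields (6). It is bounded and $O(1)$-Lipschitz on a neighbourhood of the cube of possible means.

Introduce vectors in $\mathbb R^d$ by
$$y_0=\Big(\sum_ac_{ia}\mu_a\Big)_i,\qquad y_{2l-1}=\frac{\alpha_l}{A_l},\qquad y_{2l}=\frac{\beta_l}{B_l}\ \ (l<p),\qquad u=\frac{\beta_p}{B_p}.$$
The last of these is the read-out. Put $E_j=|y_j-f(u)|$, and define $\Omega$ by
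$$E_j\le(j+1)\sqrt\epsilon\qquad(0\le j<2p).$$

Let $\delta=\epsilon^{p+12}$. Consider a Lipschitz curve that stays within $\delta$ of the cube of possible means and satisfies
$$|\dot m-V(m)|\le\delta\quad\text{a.e.} \tag{8}$$
We claim that, as long as $|u|\le2$ and all $|y_j|\le2$,
$$\begin{aligned}
\dot y_0&=-y_0+f(u)+O(\epsilon),\\
\dot y_j&=\epsilon^2\big(-y_j+y_{j-1}+O(\epsilon)\big)\qquad(1\le j<2p),\\
\dot u&=\epsilon^3\big(y_{2p-1}+O(\epsilon)\big).
\end{aligned}\tag{9}$$

*Small populations.* By (7), the last term of their field in (6) is $O(\epsilon A_1)=O(\epsilon^{p+9})$. After multiplication by $\sum_a|c_{ia}|$, this term and the perturbation $\delta$ together contribute $O(\epsilon^{12})$ to $\dot y_0$. The first line of (9) then follows from (5).

*Matched populations.* Suppress the index $i$. We have $e_l=\epsilon^2A_ly_{2l-2}/G_1$ for every $l$. Also $e_l'=O(\epsilon^4B_l)$ for $l<p$, and $e_p'=O(\epsilon^{10})$. Thus $\alpha_l,\beta_l,e_l,e_l'$ are all $O(B_l)$. Expand (2) about its rest point, using $g_-(h_1)+G_1J=0$ and $g_-(h_2)+G_2J=\kappa$:
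$$\dot\alpha_l=-\epsilon^2\alpha_l+G_1e_l+O(B_l^2+\delta),$$
$$\dot\beta_l=\kappa\alpha_l-\epsilon_l\beta_l+G_2e_l'+O(B_l^2+\delta).$$

- Divide the first equation by $\epsilon^2A_l$. The error is $O(\epsilon)$, because $B_l^2/(\epsilon^2A_l)=O(\epsilon)$ and $\delta/(\epsilon^2A_l)=O(\epsilon^2)$.
- For $l<p$, divide the second equation by $\kappa A_l=\epsilon^2B_l$. The term $G_2e'_l$ and the error together contribute $O(\epsilon^2)$.
- For $l=p$, divide it by $\kappa A_p=\epsilon^9$. They contribute $O(\epsilon)$.

This proves (9).

*Invariance.* Suppose the curve starts in $\Omega$. Follow it while $|u|\le2$ and all $E_j\le(j+2)\sqrt\epsilon$. Then (9) applies, and $\frac d{dt}f(u)=O(\epsilon^3)$. Put $\omega_0=1$, $\omega_j=\epsilon^2$ for $j\ge1$, and $y_{-1}=f(u)$. We obtain
$$\tfrac d{dt}\big(y_j-f(u)\big)=\omega_j\Big[-\big(y_j-f(u)\big)+\big(y_{j-1}-f(u)\big)+O(\epsilon)\Big].$$
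The error term is at most $\frac12\sqrt\epsilon$. Induction on $j$ therefore gives
$$E_j(t)\le\big(j+\tfrac12+\tfrac12e^{-\omega_jt}\big)\sqrt\epsilon . \tag{10}$$
So the bound $(j+2)\sqrt\epsilon$ is never reached, and the curve stays in $\Omega$ for as long as $|u|\le2$. For $t\ge\epsilon^{-2}$ it satisfies the stronger bound $E_j\le(j+0.7)\sqrt\epsilon$.

In the time $s=t/\tau$, the last line of (9) now reads
$$\frac{du}{ds}=F(u)+O(L\sqrt\epsilon). \tag{11}$$
The error is at most $\eta$ by the choice of $C_0$.

### D. Fluctuations in the finite network

We complete the proof of Theorem 2 with a large-population estimate in the manner of Kurtz [17]. Let $m^{(j)}$ be the vector of means after $j$ updates. Averaging $g(h+wz)=g_+(h)+zg_-(h)$ over a matching gives
$$m^{(j+1)}-m^{(j)}=\tfrac1n\big(V(m^{(j)})+O(1/n_0)\big)+\Delta^{(j)} .$$
The term $O(1/n_0)$ accounts for the absent self-couplings. The $\Delta^{(j)}$ are martingale differences with $|\Delta^{(j)}|\le4/n_1$.

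Define $\xi^{(0)}=0$ and $\xi^{(j+1)}=(1-1/n)\xi^{(j)}+\Delta^{(j)}$. For fixed $j$, this is a weighted sum of martingale differences whose squared weights total at most $n$. Since $n_1\ge\epsilon^{13}n$, Azuma's inequality gives, for each component,
$$\Pr\big(|\xi^{(j)}_{\mathcal P}|>\epsilon\delta\big)\le2\exp\big(-\epsilon^{2p+52}n/32\big).$$
Take a union bound over at most $1/\epsilon$ components and $n\tau T+2$ steps. If $Q$ is a sufficiently high power of $1/\epsilon$ and $n\ge Q$, the total is at most $Te^{-n/Q}$.

Outside this event, set $\tilde m(j/n)=m^{(j)}-\xi^{(j)}$ and interpolate linearly. On the $j$-th interval,
$$\dot{\tilde m}=V(m^{(j)})+\xi^{(j)}+O(1/n_0),\qquad|\tilde m-m^{(j)}|\le\epsilon\delta+O(1/n).$$
As $V$ is $O(1)$-Lipschitz, $\tilde m$ satisfies (8) and stays within $\delta$ of the actual means.

Let $v(s)$ be the $u$-coordinate of $\tilde m(\tau s)$. Then (11) gives $|v'-F(v)|\le\eta$. A change of $\delta$ in the means changes $u$ and each $y_j$ by $O(\epsilon^4)$. Hence $|u(z(s))-v(s)|\le\eta$. For $s\ge\eta$ we have $\tau s\ge\epsilon^{-2}$, so (10) also gives $z(s)\in\Omega$. This proves (b).

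For (a), take $u_0\in[-2,2]^d$ and set
$$u=u_0,\qquad y_j=f(u_0)\ \ (j\ge1),\qquad\mu_a=g(\vartheta_a+\epsilon^6\ell_a\cdot u_0).$$
All means lie in $(-1,1)$, and $E_0=O(\epsilon^6)$ by (5). Rounding each mean to an attainable value changes it by at most $2/n_1\le\delta$. The resulting state lies in $\Omega$ and has read-out within $\eta$ of $u_0$. ∎

### E. Clocks and their limits

We prove Theorem 1.

*Part 1.* For logistic $g$, the chain is irreducible and reversible with respect to
$$\pi(z)\propto\exp\Big(\lambda\sum_{i<j}w_{ij}z_iz_j+\lambda\sum_i(b_i-\theta_0)z_i\Big).$$
Observe it only when it is in $S_0\cup S_1\cup S_2$. The observed chain is again irreducible and reversible, as one sees by reversing each excursion. Forward and backward ticks therefore have the same positive long-run rate. By the strong Markov property at each tick, the long-run fraction of backward ticks is at most the error. So the error is at least $1/2$.

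*Part 2.* Apply Theorem 2 with $\eta=0.01$ to the planar field
$$F(X,Y)=\big(X(1-X^2-Y^2)-Y,\ \ Y(1-X^2-Y^2)+X\big). \tag{12}$$
Write $v$ in polar coordinates $(\varrho,\psi)$. While $0.8\le\varrho\le1.2$,
$$|\varrho-1|'\le-1.44\,|\varrho-1|+0.015,\qquad0.98\le\psi'\le1.02 . \tag{13}$$
In particular, this annulus is invariant.

Let $S_j$ consist of the states in $\Omega$ whose read-out is within Euclidean distance $0.2$ of the point at angle $2\pi j/3$ on the unit circle. These sets are disjoint, and nonempty by (a).

Start in $S_j$ and use (b) with $T=3$. The initial angle is within $0.21$ of $2\pi j/3$. By (13), the angle reaches $2\pi(j+1)/3$ at a time between $1.8$ and $3$, and then $|\varrho-1|<0.03$. At that time the state is in $\Omega$, and hence in $S_{j+1}$. Until then the angle stays more than $1.8$ away from $2\pi(j-1)/3$, so $S_{j-1}$ has not been visited. The failure probability is at most $3e^{-n/Q}$, and we take $t_0=3\tau$.

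*Part 3.* We use the usual contraction coupling [18]. Run two copies, updating the same neuron in both and coupling its new values optimally. They disagree at the updated neuron $i$ with probability
$$\tfrac12\big|g_k(\theta_i)-g_k(\theta_i')\big|\le2^{k+1}\sum_j|w_{ij}|\,\mathbf 1[z_j\ne z_j'] .$$
Each update therefore multiplies $\max_i\Pr(z_i\ne z'_i)$ by at most $1-(1-2^{k+1}\Theta)/n$. A union bound over the neurons finishes the proof. ∎

### F. Sequential circuits

We prove Theorem 3 using two alternating registers, as in Branicky's simulation of discrete maps by flows [19]. Define
$$\operatorname{sat}(t)=\max(-1,\min(1,2t)),\qquad\chi(t)=\max(0,\operatorname{sat}(t)).$$
Take a clock $(X,Y)$ obeying (12), two registers $r,r'$, and one variable per gate. The circuit reads $r$, and we call its outputs $o_j$.

Assign a target $U$ to every variable outside the clock. For a gate, $U$ is the multilinear extension of its Boolean function, applied to the values of $\operatorname{sat}$ on its two inputs. For the registers,
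$$U(r_j')=\chi(Y)\operatorname{sat}(o_j)+(1-\chi(Y))\operatorname{sat}(r_j'),$$
$$U(r_j)=\chi(-Y)\operatorname{sat}(r_j')+(1-\chi(-Y))\operatorname{sat}(r_j).$$
Each such variable $\zeta$ obeys $\zeta'=R(U-\zeta)$, with $R=3(N+1)$.

The targets come from a fixed finite list of continuous $[-1,1]$-valued functions of at most three variables. Replace each by a polynomial that approximates it within $0.1$ on $[-2,2]^3$. The resulting field has constant degree, $d=O(N)$ and $M=O(N)$. Theorem 2 with $\eta=0.01$ therefore applies with $Q=\operatorname{poly}(N)$.

Start within $\eta$ of the point with $(X,Y)=(1,0)$, $r=r'=x$ and all gate variables zero. Along the curve $v$,
$$\zeta'=R(U-\zeta+e),\qquad|e|\le0.2 ,$$
so every $\zeta$ stays in $[-1.2,1.2]$. The clock obeys (13), with $|\varrho-1|<0.1$. Thus $v$ never leaves $[-2,2]^d$.

Say that $\zeta$ *holds* the bit $b$ if $b\zeta\ge0.6$. In that case $\operatorname{sat}(\zeta)=b$. Two facts follow from the last equation.

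- If $U=b$ throughout an interval, then $\zeta$ holds $b$ from time $3/R$ into that interval, since $0.8-2e^{-3}>0.6$.
- A register variable that holds $b$ keeps holding it while its factor $\chi$ vanishes or its source also holds $b$.

Suppose $r$ holds a string $x'$ at the start of a half-turn with $Y\ge0$. It keeps this string throughout the half-turn. By (13), the window in which $Y\ge1/2$ lasts longer than one unit of time. Within time $3N/R$ of its start, the gates hold their correct values, by induction along the circuit. After a further $3/R$, the register $r'$ holds $\Phi(x')$. It keeps this string for the rest of the half-turn and throughout the next one, where $Y\le0$. During that next half-turn, $r$ acquires $\Phi(x')$ in the same way.

Each turn therefore applies $\Phi$ once and takes less than $7\tau$ sweeps. The current string is displayed by the signs of the read-out of $r$ whenever the read-out of $Y$ exceeds $1/2$. Applying Theorem 2 up to time $14T$, with $n=\lceil Q\ln(14T/\nu)\rceil$, gives failure probability at most $\nu$. ∎
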